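# Feature Budgets for CoinDICE: How Many Flow Constraints Can Be Dropped?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the coverage of CoinDICE, an empirical likelihood interval for off-policy evaluation, depends on its features. The method replaces the $N$ flow constraints of a linear program by $p$ feature constraints, with features meant to represent the target policy's $Q$-function. We show that the number of features required is governed instead by the number $m$ of state-action pairs that the policy visits. When $m=N$, the limiting coverage is monotone in the feature space, and is strictly below nominal for *every* non-tabular feature map. This follows from a Gaussian comparison inequality for convex cones, which also applies to other convex functions of a mean. When the pairs contribute comparably to the variance, even the best features can save only order $\sqrt m$ of the $m$ constraints. In the other direction, $O(m\log(eN/m)/(1-\gamma)^2)$ features, fixed without knowledge of the environment, reproduce the tabular interval exactly. This count is optimal for such features up to a factor $\log\frac1{1-\gamma}$.

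## 1 Introduction

Off-policy evaluation (OPE) asks for the value of a policy that cannot yet be run, using transitions logged by other policies. When the answer informs a deployment decision, it needs an error bar. CoinDICE (Dai et al., 2020) supplies one without knowing the behavior policy. It writes the value as a linear program with one flow constraint per state-action pair and projects these constraints onto $p$ features. It then reports the range of the optimal value as the data are reweighted within a divergence ball. Dai et al. show that the projection causes no error if the features span $Q^\pi$. They also show that a $\chi^2$ quantile with one degree of freedom calibrates the ball if the program has a unique solution.

However, these two guarantees pull against each other. If the features span $Q^\pi$, then every feasible point is optimal, and dropping constraints enlarges the feasible set. Uniqueness therefore fails in the situation for which the embedding was designed. This leaves a basic question: *how many constraints can be dropped before the interval stops covering?*

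In this work, we answer the question for finite MDPs. We first show that, for a policy that visits every pair, removing features can only lower coverage, and only tabular features attain the nominal level (Section 3). We then determine the budget for features tailored to the problem. It is $m-\Theta(\sqrt m)$ when the policy visits $m$ pairs of comparable importance, however simple $Q^\pi$ is (Section 4). Finally, we show that nearly all constraints at *unvisited* pairs can be dropped without knowing which pairs these are, and we give a nearly matching lower bound (Section 5). The features that achieve this need not approximate $Q^\pi$ at all.

## 2 Preliminaries

We consider a finite MDP with discount $\gamma\in(0,1)$, horizon $H=1/(1-\gamma)$, and rewards in $[0,R_{\max}]$. Let $Z$ be the set of state-action pairs and $N=|Z|$. The target policy $\pi$ induces an initial law $\mu$ and a transition matrix $P$ on $Z$. With $\bar r$ the mean reward,
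$$Q^\pi=(I-\gamma P)^{-1}\bar r,\qquad d^\pi=(1-\gamma)(I-\gamma P^\top)^{-1}\mu,\qquad \rho_\pi=\langle d^\pi,\bar r\rangle .$$
Let $U$ be the support of $d^\pi$ and $m=|U|$. The set $U$ contains the support of $\mu$, and no transition leaves it.

A feature map matters only through its span $\mathcal F\subseteq\mathbb R^Z$, of dimension $p$. We call $\mathcal F=\mathbb R^Z$ *tabular*. The embedded program is
$$\tilde\rho_\pi=\max\big\{\langle d,\bar r\rangle:\ d\ge0,\ \ (I-\gamma P^\top)d-(1-\gamma)\mu\perp\mathcal F\big\}.\tag{1}$$

The data are $n$ i.i.d. tuples $(z_0,z,r,z')$. Here $z$ has an unknown law $\nu$, the reward $r$ is drawn at $z$, $z'\sim P(\cdot|z)$, and $z_0\sim\mu$ is independent of the rest. For a probability vector $w$ on the sample, let
$$\tilde\rho(w)=\max_{\tau\ge0}\Big\{\mathbb E_w[\tau(z)r]:\ \mathbb E_w\big[(1-\gamma)g(z_0)+\tau(z)(\gamma g(z')-g(z))\big]=0\ \ \forall g\in\mathcal F\Big\}.\tag{2}$$
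The weighted sample defines a model $(\nu_w,\mu_w,P_w,\bar r_w)$, in which we make pairs of zero weight absorbing. If $\tau$ is feasible for (2), then $d=\tau\nu_w$ is feasible for (1) in this model. When $\nu_w>0$, the two programs are equivalent.

Let $\mathcal B_n=\{w:\frac1n\sum_if(nw_i)\le\xi/n\}$, where $\xi$ is the $(1-\alpha)$-quantile of $\chi^2_1$, and put $t=\sqrt\xi$. The CoinDICE endpoints $l_n$ and $u_n$ are the infimum and supremum of $\tilde\rho(w)$ over those $w\in\mathcal B_n$ for which (2) is feasible. With the MDP held fixed, we write
$$\operatorname{cov}(\mathcal F)=\limsup_{n\to\infty}\mathbb P(l_n\le\rho_\pi\le u_n).$$
The noise levels are $\sigma_0^2=\operatorname{Var}((1-\gamma)Q^\pi(z_0))$ and $\sigma(z)^2=\operatorname{Var}(r+\gamma Q^\pi(z')\mid z)$. All statements about coverage use the following conditions.

**Assumption 1.** The constant function $\mathbf 1$ lies in $\mathcal F$. Both $\nu$ and $\sigma$ are positive on $U$. The function $f$ is convex and three times differentiable near $1$, with $f(1)=f'(1)=0$ and $f''(1)=2$.

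Throughout, $\|\cdot\|$ is the Euclidean norm and $G$ is a standard Gaussian vector.

## 3 Coverage of the Embedded Program

### 3.1 The Limiting Coverage

When $Q^\pi\in\mathcal F$, each feasible $d$ yields its own estimate of $\rho_\pi$. Its sensitivity to the sampling noise is the vector
$$a(d)=\Big(\sigma_0,\ \big(d(z)\sigma(z)/\sqrt{\nu(z)}\big)_{z\in U}\Big),$$
where the first coordinate is omitted if $\sigma_0=0$. Let $K_{\mathcal F}$ be the set of all $a(d)$ with $d$ feasible for (1) and supported on $U$. For a compact convex set $K$ that excludes the origin, define
$$M_K(y)=\max_{a\in K}\frac{\langle a,y\rangle}{\|a\|}.$$

**Theorem 1 (Limiting coverage).** *Suppose $U=Z$. If $Q^\pi\notin\mathcal F$, then $\operatorname{cov}(\mathcal F)=0$. If $Q^\pi\in\mathcal F$, then the coverage converges to $\mathbb P(|M_{K_{\mathcal F}}(G)|\le t)$.*

The proof is in Appendix A.

**Example (Tabular features):** Here $K_{\mathcal F}$ is a single point, so $M_{K_{\mathcal F}}(G)$ is standard normal and the coverage is $1-\alpha$.

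**Example (One perfect feature):** Suppose all pairs have the same mean reward, so that $\mathcal F=\operatorname{span}\{\mathbf 1\}$ contains $Q^\pi$. Then $K_{\mathcal F}$ generates the nonnegative orthant, and
$$\operatorname{cov}(\mathcal F)=2^{-N}\sum_{j=0}^N\binom Nj\mathbb P(\chi^2_j\le\xi)-(\alpha/2)^N .$$
With ten pairs, a nominal 95% interval covers about 45% of the time.

### 3.2 Removing Features Never Helps

Enlarging $K$ raises $M_K$. The lower endpoint then misses more often, but the upper endpoint misses less often. The next result shows that the second effect never outweighs the first.

**Theorem 2 (Gaussian comparison).** *Let $K_0\subseteq K_1$ be nonempty compact convex sets with $0\notin K_1$. For every $t>0$,*
$$\mathbb P(|M_{K_1}(G)|\le t)\ \le\ \mathbb P(|M_{K_0}(G)|\le t)\ \le\ \mathbb P(\chi^2_1\le t^2).$$
*The second inequality is strict unless $K_0$ lies on a ray from the origin.*

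The function $M_K$ is the signed distance to the boundary of the cone polar to $K$. So the theorem says that the Gaussian measure of the $t$-neighborhood of a convex cone's boundary increases with the cone. It has two consequences, and all three results are proved in Appendix B.

**Theorem 3 (Monotone coverage).** *Suppose $U=Z$. If $\mathcal F\subseteq\mathcal F'$, then $\operatorname{cov}(\mathcal F)\le\operatorname{cov}(\mathcal F')\le1-\alpha$. Moreover, $\operatorname{cov}(\mathcal F)=1-\alpha$ if and only if $p=N$.*

**Corollary 4 (Convex functions of a mean).** *Let $X_1,X_2,\dots$ be i.i.d. vectors with mean $\theta$ and finite nonsingular covariance. Let $\Psi$ be a finite convex function that is not minimized at $\theta$. The interval $\{\Psi(\mathbb E_wX):w\in\mathcal B_n\}$ covers $\Psi(\theta)$ with limiting probability at most $1-\alpha$. Equality holds if and only if all subgradients of $\Psi$ at $\theta$ are parallel.*

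**Remark (Restricted weights):** We analyze the interval as Dai et al. define it, with $\tau$ ranging over all nonnegative functions. Suppose instead that $\tau$ is confined to a linear space $\mathcal W\ni d^\pi/\nu$ on which the $p$ constraints remain independent. If $U=Z$ and $Q^\pi\in\mathcal F$, the same proofs apply with every feasible set intersected with $\mathcal W$. Coverage is then nominal exactly when $\dim\mathcal W=p$. A strictly convex penalty on $\tau$ selects one feasible point and so defines a different interval, which we do not study.

## 4 Features Tailored to the Problem

Theorem 3 does not say how quickly coverage is lost. We now quantify the loss, allowing the features to depend on the MDP, the policy and the data distribution.

Let $v=a(d^\pi)$, so that $\|v\|^2$ is the asymptotic variance of the tabular estimate. Order its coordinates indexed by $U$ as $v_{(1)}\le\dots\le v_{(m)}$, and set
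$$\Lambda_k=\frac{v_{(1)}+\dots+v_{(k)}}{\|v\|}.$$

**Theorem 5 (Price of dropping $k$ constraints).**

*(a) Every $\mathcal F$ with $p\le m-k$ satisfies*
$$\operatorname{cov}(\mathcal F)\le\exp\Big(-\tfrac12\big(\Lambda_k/4-t\big)_+^2\Big).$$

*(b) If $5k\le m$, then some $\mathcal F$ with $p\le m-k+1$ has limiting coverage at least $1-\alpha-\Lambda_{5k}/2$.*

The proof is in Appendix C. We always have $\Lambda_k\le k/\sqrt m$, so $o(\sqrt m)$ of the $m$ constraints can be dropped at vanishing cost.

Call a problem *balanced* if $\|v\|=O(\sqrt m\,v_{(1)})$. This holds when each of $d^\pi$, $\nu$ and $\sigma$ varies over $U$ by a bounded factor and $\sigma_0=O(\min_U\sigma)$. For balanced problems $\Lambda_k\asymp k/\sqrt m$. Dropping $k\gg\sqrt m$ constraints then drives the coverage of *every* feature map to zero.

**Remark (Enlarging the radius):** Part (a) holds for every radius. For a balanced problem with $p\le m/2$, even coverage $1/2$ requires $\xi$ of order $m$ when $m$ is large. Since $u_n$ is at least the tabular upper endpoint at the same radius, the recalibrated interval is wider than the usual tabular one by a factor of order at least $\sqrt m$.

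## 5 Features Fixed in Advance

The features in Theorem 5(b) use knowledge of $U$. We next show that one small feature space works for all problems with a sparse occupancy.

**Theorem 6 (Oblivious embedding).** *There is an absolute constant $C$ with the following property. For every $\gamma$ and $1\le m\le N$, there is a space $\mathcal F\ni\mathbf 1$ of dimension*
$$p\le C\,mH^2\log(eN/m)$$
*such that the following hold for every MDP and policy on $Z$ with discount $\gamma$.*

*(a) Whatever the support of $d^\pi$,*
$$0\le\tilde\rho_\pi-\rho_\pi\le2HR_{\max}\min_{|V|\le m}d^\pi(Z\setminus V).$$

*(b) If $|U|\le m$, then almost surely, for every $n$ and $w$, program (2) has the same feasible set as with tabular features. The two intervals therefore coincide, and $\operatorname{cov}(\mathcal F)=1-\alpha$.*

Part (a) bounds the approximation error without reference to $Q^\pi$. In comparison, the bound of Dai et al. (2020, Theorem 1) is $2\min_{g\in\mathcal F}\|Q^\pi-g\|_\infty$.

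**Example (Deterministic systems):** If the dynamics, policy and initial pair are deterministic, the first $m$ pairs visited carry all but at most $\gamma^m$ of the occupancy. So a single set of $O(H^3\log(2H/\varepsilon)\log(eN))$ features evaluates every such problem to accuracy $\varepsilon R_{\max}$.

**Example (Exactness without approximation):** Suppose $p<N$ and take a nonzero $x\perp\mathcal F$. Make every pair absorbing, start from one pair, and set $\bar r=R_{\max}\mathbf 1\{x>0\}$. Pairing with $x$ shows that $\|Q^\pi-g\|_\infty\ge HR_{\max}/2$ for all $g\in\mathcal F$. The features thus approximate $Q^\pi$ no better than a constant does, yet $\tilde\rho_\pi=\rho_\pi$.

The quadratic dependence on the horizon is necessary, and it multiplies the sparsity term.

**Theorem 7 (Lower bound).** *Let $H\ge4$ and $\lfloor N/m\rfloor\ge H^2$. Let $\mathcal F\ni\mathbf 1$ be a feature space on $N$ states with*
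$$p<\frac{mH^2\log\lfloor N/m\rfloor}{36\log H}.$$
*Then there is a single-action MDP with $|U|=m$ and uniform $\nu$, satisfying Assumption 1, for which $\operatorname{cov}(\mathcal F)=0$.*

Both theorems are proved in Appendix D. We have not closed the factor $\log H$ between them.

## 6 Related Work

The embedded program and the interval are due to Dai et al. (2020). Our results are consistent with their coverage theorem, whose uniqueness hypothesis fails when $U=Z$, $Q^\pi\in\mathcal F$ and $p<N$. Shi et al. (2021) argue that CoinDICE can undercover with dependent data, whereas the loss studied here occurs with i.i.d. data. Other methods do make valid use of realizability (Feng et al., 2021; Amortila et al., 2026; Li and Jiang, 2026), as does the profile likelihood of Qin and Lawless (1994). Our negative results concern the relaxation (2), and are not information-theoretic limits on OPE.

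Likelihood ratio limits that involve cones go back to Chernoff (1954) and Shapiro (1985). Duchi et al. (2021) treat empirical likelihood for stochastic programs with several optimizers, and Namkoong (2026) treats directionally differentiable functionals. Theorem 1 is a calculation of this kind, and we claim no novelty for its form. Our contribution is to order such limits and to optimize them over all feature maps. As $t\to0$, Theorem 2 reduces to the classical monotonicity of perimeter for spherical convex sets. We do not know of an earlier statement for $t>0$.

Error bounds for approximate linear programming usually rest on approximating the value function (de Farias and Van Roy, 2003; Shariff and Szepesvári, 2020), including when the features are random (Pakiman et al., 2020). The closest idea to Section 5 is the weighted bound of de Farias and Van Roy, which assumes that the span contains a Lyapunov function for the given problem. Theorem 6 instead uses one space for all problems, through a null space argument from compressed sensing (Cohen et al., 2009). For $\gamma=0$, the question becomes nonnegative sparse recovery, where $2m+1$ features suffice regardless of $N$ (Donoho and Tanner, 2005). Theorem 7 shows that this fails at long horizons. Its proof extends the rank argument of Alon (2009).

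## 7 Conclusion

We have determined, up to a logarithm of the horizon, how many features the CoinDICE interval needs. Representing $Q^\pi$ on all of $Z$ is neither sufficient nor necessary for coverage. In balanced problems almost every constraint at a visited pair must be kept, while those at unvisited pairs can be compressed in advance. The factor $\log H$ remains open, as does the size of the coverage loss when $N$ grows with $n$.

# Appendix

## A Limiting Coverage

We use the following result of Duchi et al. (2021, Lemma 1). For $f$ as in Assumption 1 and i.i.d. real variables $X_i$ with finite variance,
$$\sqrt n\Big(\sup_{w\in\mathcal B_n}\mathbb E_wX-\bar X_n\Big)\to t\sqrt{\operatorname{Var}X}\quad\text{almost surely.}\tag{3}$$
In particular, $\mathbb E_wX\to\mathbb EX$ uniformly over $\mathcal B_n$. Write $h_K(y)=\max_{a\in K}\langle a,y\rangle$.

**Lemma 8.** *Let $Y_i$ be i.i.d. with mean zero and identity covariance, and let $K\not\ni0$ be compact and convex. Suppose that a statistic $\Theta_n(w)$ satisfies*
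$$\sup_{w\in\mathcal B_n}\big|\sqrt n\,\Theta_n(w)-h_K(\sqrt n\,\mathbb E_wY)\big|\to0\quad\text{in probability.}$$
*Then $\mathbb P(\inf_w\Theta_n\le0)\to\mathbb P(M_K(G)\le t)$ and $\mathbb P(\inf_w\Theta_n\le0\le\sup_w\Theta_n)\to\mathbb P(|M_K(G)|\le t)$.*

*Proof.* Apply (3) in a countable dense set of directions that includes the signed coordinate axes. The convex sets $\{\sqrt n(\mathbb E_wY-\bar Y_n):w\in\mathcal B_n\}$ are then eventually uniformly bounded, and their support functions converge to that of the ball of radius $t$. Hence the sets converge to this ball in Hausdorff distance.

By the central limit theorem, $\sqrt n(\inf\Theta_n,\sup\Theta_n)$ converges in law to the minimum and maximum of $h_K(G+y)$ over $\|y\|\le t$. Using the minimax theorem for the first, these equal
$$\max_{a\in K}\big(\langle a,G\rangle-t\|a\|\big)\qquad\text{and}\qquad\max_{a\in K}\big(\langle a,G\rangle+t\|a\|\big).$$
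They have the signs of $M_K(G)-t$ and $M_K(G)+t$, respectively. Since $M_K$ is positively homogeneous, each ray meets $\{|M_K|=t\}$ at most once, so this set is null. ∎

The *restricted program* is (2) with the added constraint $\tau=0$ outside $U$. Denote its value by $\tilde\rho^U(w)$. It depends only on $\mathcal F|_U$, and $\tilde\rho^U(w)\le\tilde\rho(w)$.

**Lemma 9.** *Almost surely, for large $n$ the restricted program is feasible for all $w\in\mathcal B_n$. If $Q^\pi|_U\notin\mathcal F|_U$, then $\inf_w\tilde\rho^U(w)$ converges to a limit above $\rho_\pi$. Otherwise, Lemma 8 applies to $\Theta_n=\tilde\rho^U-\rho_\pi$ with $K=K_{\mathcal F}$.*

*Proof.* Work on $U$, and let the columns of $\Phi$ be a basis of $\mathcal F|_U$. The feasible set has the form $T_w=\{\tau\ge0:B_w\tau=b_w\}$. By (3), uniformly in $w$,
$$B_w\to B=\Phi^\top(I-\gamma P^\top)\operatorname{diag}(\nu),\qquad b_w\to b=(1-\gamma)\Phi^\top\mu .$$
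The matrix $B$ has full row rank, and $T=\{\tau\ge0:B\tau=b\}$ contains the strictly positive point $\tau^\pi=d^\pi/\nu$. The constant feature forces $\mathbb E_w\tau=1$, so the sets $T_w$ are eventually uniformly bounded.

Fix $\eta\in(0,1)$. For $\tau$ in either $T$ or $T_w$, the point $(1-\eta)\tau+\eta\tau^\pi$ has entries at least $\eta\min\tau^\pi$. It satisfies both linear systems up to $o(1)$. A correction of size $o(1)$, obtained from the pseudoinverse, therefore moves it into either set. As $\eta$ is arbitrary, $T_w$ is eventually nonempty and $T_w\to T$ in Hausdorff distance, uniformly in $w$.

It follows that $\tilde\rho^U(w)\to\max_{\tau\in T}\langle\tau\nu,\bar r\rangle$ uniformly. If this maximum is $\rho_\pi$, it is attained at the positive point $\tau^\pi$. Then $\nu\bar r$ lies in the row space of $B$, which means $Q^\pi|_U\in\mathcal F|_U$. This proves the first case.

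In the second case, put $\delta=r+\gamma Q^\pi(z')-Q^\pi(z)$ and define
$$Y_0=\frac{(1-\gamma)Q^\pi(z_0)-\rho_\pi}{\sigma_0},\qquad Y_u=\frac{\delta\,\mathbf 1\{z=u\}}{\sigma(u)\sqrt{\nu(u)}}\quad(u\in U),$$
omitting $Y_0$ if $\sigma_0=0$. This vector has mean zero and identity covariance. Adding the constraint for $g=Q^\pi$ to the objective gives
$$\tilde\rho^U(w)-\rho_\pi=\max_{\tau\in T_w}\langle a(\tau\nu),\mathbb E_wY\rangle .$$
Since $\sup_w\|\sqrt n\,\mathbb E_wY\|$ is bounded in probability, replacing $T_w$ by $T$ changes the right side by $o_P(n^{-1/2})$, uniformly in $w$. ∎

Theorem 1 is the case $U=Z$.

## B The Gaussian Comparison

### B.1 Proof of Theorem 2

We grow $K_0$ into $K_1$ and compare the rates at which probability crosses opposite levels of $M_K$.

**Interpolation.** The sets $K_s=(1-s)K_0+sK_1$ increase with $s\in[0,1]$, by convexity. For $(a,b)\in K_0\times K_1$, let $e_s(a,b)$ be the unit vector along $(1-s)a+sb$. Its derivative $\dot e_s$ in $s$ is jointly continuous, bounded by a constant $c$, and orthogonal to $e_s$. The function
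$$M_s(y):=M_{K_s}(y)=\max_{(a,b)}\langle e_s(a,b),y\rangle$$
is nondecreasing and $c\|y\|$-Lipschitz in $s$. By Danskin's theorem, its right derivative for $s<1$ is
$$\dot M_s(y)=\max\{\langle\dot e_s(a,b),y\rangle:\ (a,b)\text{ attains }M_s(y)\}\ \ge0.\tag{4}$$

**An expanding map.** Fix $s$ and drop it from the notation. The function $M$ is convex and $1$-Lipschitz, so it is differentiable on a set $\Omega$ of full measure. For $y\in\Omega$, every maximizing pair has $e(a,b)=\nabla M(y)$.

Fix $u>0$ and define $J(y)=y+u\nabla M(y)$ on $\Omega$. A maximizing pair at $y$ gives the value $M(y)+u$ at $J(y)$. By the Lipschitz bound, it is also maximizing there. Using (4) and $\dot e\perp e$, we obtain
$$M(Jy)=M(y)+u,\qquad\dot M(Jy)\ge\dot M(y),\qquad\|Jy\|^2-M(Jy)^2=\|y\|^2-M(y)^2.\tag{5}$$
Monotonicity of $\nabla M$ gives $\|Jy-Jy'\|\ge\|y-y'\|$. Thus $J^{-1}$ is $1$-Lipschitz on $J(\Omega)$ and does not increase Lebesgue measure. Consequently $\int_\Omega F\circ J\le\int F$ for every Borel $F\ge0$.

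**Comparing levels.** Define a measure on $\mathbb R$, finite on bounded sets, by
$$\beta(I)=\mathbb E\big[\dot M(G)\,e^{M(G)^2/2}\,\mathbf 1\{M(G)\in I\}\big].$$
Up to a normalizing constant, $\beta(I)$ is the Lebesgue integral of
$$F_I(y)=\dot M(y)\,e^{-(\|y\|^2-M(y)^2)/2}\,\mathbf 1\{M(y)\in I\}.$$
By (5), $F_I\le F_{I+u}\circ J$ on $\Omega$. Hence $\beta(I)\le\beta(I+u)$ for every $u>0$.

A bounded open interval $I\subset(0,\infty)$ is a right translate of $-I$, so $\beta(-I)\le\beta(I)$. This extends to all open subsets of $(0,\infty)$. Integrating over level sets gives
$$\int\chi(-x)\,\beta(dx)\le\int\chi(x)\,\beta(dx)$$
for every continuous $\chi\ge0$ that vanishes on $(-\infty,0]$.

Let $\psi$ be even, continuously differentiable, compactly supported, and nonincreasing on $[0,\infty)$. Taking $\chi(x)=-\psi'(x)e^{-x^2/2}\mathbf 1\{x>0\}$ yields $\mathbb E[\psi'(M)\dot M]\le0$. This holds for every $s<1$, so by Fubini's theorem,
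$$\mathbb E\psi(M_1(G))-\mathbb E\psi(M_0(G))=\int_0^1\mathbb E\big[\psi'(M_s(G))\dot M_s(G)\big]\,ds\le0 .$$
Letting $\psi$ decrease to $\mathbf 1_{[-t,t]}$ proves the first inequality. Applying it to a single point of $K_0$ proves the second.

**Strictness.** If $K_0$ does not lie on a ray, it contains a segment $K$ that subtends an angle $\vartheta\in(0,\pi)$. In the plane spanned by $K$, we have $M_K(G)=R\cos\omega$. Here $R^2\sim\chi^2_2$, and $\omega$ is the angular distance from the projection of $G$ to the directions of $K$. The angle $\omega$ is independent of $R$. It has an atom of mass $\vartheta/2\pi$ at zero and density $1/\pi$ on $(0,\pi-\vartheta/2)$. Subtracting the case $\vartheta=0$ gives
$$\mathbb P(|M_K(G)|>t)-\mathbb P(\chi_1^2>t^2)=\frac1\pi\int_0^{\vartheta/2}\Big(e^{-t^2/2}-e^{-t^2/(2\cos^2\omega)}\Big)d\omega>0 .$$
The first inequality, applied to $K\subseteq K_0$, finishes the proof. ∎

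### B.2 Proofs of Theorem 3 and Corollary 4

If $\mathcal F\subseteq\mathcal F'$, then $K_{\mathcal F'}\subseteq K_{\mathcal F}$. Theorems 1 and 2 then give the inequalities of Theorem 3, where a space that omits $Q^\pi$ has coverage zero. Since $d^\pi>0$, the feasible set of (1) has dimension $N-p$. Its points are probability vectors, so distinct points give nonparallel vectors $a(d)$. Thus $K_{\mathcal F}$ lies on a ray exactly when $p=N$.

For Corollary 4, let $\Sigma$ be the covariance. By convexity, $\sqrt n\big(\Psi(\theta+\Sigma^{1/2}y/\sqrt n)-\Psi(\theta)\big)$ converges locally uniformly to $h_K(y)$, where $K=\Sigma^{1/2}\partial\Psi(\theta)\not\ni0$. Apply Lemma 8 with $Y=\Sigma^{-1/2}(X-\theta)$, and then Theorem 2. ∎

## C Proofs for Tailored Features

Up to its constant, the next lemma follows from the cube slicing theorem of Vaaler (1979) and Urysohn's inequality. We give a direct proof through the divergence of a projection, an idea used by Meyer and Woodroofe (2000).

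**Lemma 10 (Sections of the cube).** *If $E\subseteq\mathbb R^m$ is a subspace and $D=E\cap[-1,1]^m$, then $\mathbb E\,h_D(G)\ge\frac12\dim E$.*

*Proof.* Let $\Pi$ be the Euclidean projection onto the polytope $D$. Near almost every $y$, it agrees with the projection onto the affine hull of the smallest face containing $\Pi y$. So $\operatorname{div}\Pi(y)$ is the dimension of that face. At most $\|\Pi y\|^2$ coordinates of $\Pi y$ equal $\pm1$, and $\|\Pi y\|^2\le\langle y,\Pi y\rangle$ because $0\in D$. Gaussian integration by parts now gives
$$\mathbb E\langle G,\Pi G\rangle=\mathbb E\operatorname{div}\Pi(G)\ge\dim E-\mathbb E\langle G,\Pi G\rangle .$$
Finally, $h_D(G)\ge\langle G,\Pi G\rangle$. ∎

**Proof of Theorem 5(a).** We have $\tilde\rho\ge\tilde\rho^U$. By Lemmas 8 and 9, it therefore suffices to bound $\mathbb P(M_K(G)\le t)$ for $K=K_{\mathcal F}$. This set has the form
$$K=\{v+x:\ x\in L,\ x_z\ge-v_z\ \text{for all }z\in U\},$$
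where $L\subseteq\mathbb R^U$ is a subspace of dimension at least $k$. It contains $v+D$, where $D=\{x\in L:|x_z|\le v_z\ \forall z\}$.

For $1\le i\le k$, let $E_i$ consist of the vectors in $L$ that vanish on the $i-1$ pairs with smallest $v_z$. Then $\dim E_i\ge k-i+1$. Put $v_{(0)}=0$. For any choice of $x_i\in E_i\cap[-1,1]^U$, the sum $\sum_i(v_{(i)}-v_{(i-1)})x_i$ lies in $D$, because only the terms $i\le j$ affect the pair of rank $j$. Lemma 10 gives
$$\mathbb E\,h_D(G)\ge\frac12\sum_{i=1}^k(v_{(i)}-v_{(i-1)})(k-i+1)=\frac12\Lambda_k\|v\| .$$
All points of $v+D$ have norm at most $2\|v\|$. So $F=h_{v+D}/(2\|v\|)$ is $1$-Lipschitz, $\mathbb EF(G)\ge\Lambda_k/4$, and $M_K\le t$ implies $F\le t$. The Gaussian concentration inequality $\mathbb P(F\le\mathbb EF-s)\le e^{-s^2/2}$ completes the proof. ∎

**Proof of Theorem 5(b).** Split the $5k$ pairs of $U$ with smallest $v_z$ into $k$ blocks of five. On block $j$, choose a unit vector $e_j$ orthogonal to the four vectors
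$$\mathbf 1,\qquad v,\qquad\sqrt\nu/\sigma,\qquad\bar r\sqrt\nu/\sigma .$$
Products and quotients here are coordinatewise. Let
$$\mathcal F_U=\{g\in\mathbb R^U:\ (I-\gamma P)g\perp e_j\sqrt\nu/\sigma\ \text{ for all }j\}.$$
This space has dimension $m-k$ and contains $\mathbf 1$ and $Q^\pi|_U$. Extend its members by zero and add the feature $\mathbf 1_{Z\setminus U}$ to obtain $\mathcal F$.

No sampled transition leaves $U$, so the added constraint forces $\tau\nu_w=0$ outside $U$. Thus $\tilde\rho=\tilde\rho^U$, and by Lemma 9 the coverage converges to $\mathbb P(|M_K(G)|\le t)$ with $K=K_{\mathcal F}$.

Every $a\in K$ is nonnegative and has the form $v+\sum_js_je_j$. Hence $\|a\|\ge\|v\|$. Let $V_j$ be the sum of $v_z$ over block $j$. The negative part of $s_je_j$ has $\ell_1$ norm at most $V_j$. So does its positive part, since $e_j\perp\mathbf 1$. Therefore $|s_j|\le\sqrt2\,V_j$. Define the independent variables
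$$\zeta=\frac{\langle v,G\rangle}{\|v\|},\qquad W=\frac{\sqrt2}{\|v\|}\sum_jV_j\,|\langle e_j,G\rangle| .$$
We have $M_K(G)\ge\zeta$. Also, $\zeta+W\le t$ implies $\langle a,G\rangle\le t\|v\|\le t\|a\|$ for all $a\in K$. The limiting coverage is thus at least
$$\mathbb P(-t\le\zeta\le t-W)\ge1-\alpha-\frac{\mathbb EW}{\sqrt{2\pi}}=1-\alpha-\frac{\sqrt2}{\pi}\Lambda_{5k}.$$
Since $\sqrt2/\pi<1/2$, the claim follows. ∎

## D Proofs for Features Fixed in Advance

### D.1 Proof of Theorem 6

We use the theorem of Kashin (1977) and Garnaev and Gluskin (1984). There is an absolute $C_0\ge1$ such that, for $1\le q<N$, some subspace $E\subset\mathbb R^N$ of codimension $q$ satisfies
$$\|x\|\le C_0\sqrt{\log(eN/q)/q}\;\|x\|_1\qquad\text{for all }x\in E .$$
A random subspace has this property with high probability.

Take $q=\lceil64C_0^2mH^2\log(eN/m)\rceil$. If $q\ge N$, use tabular features. Otherwise let $\mathcal F=E^\perp+\operatorname{span}\{\mathbf 1\}$. In both cases,
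$$\sqrt m\,\|x\|\le\frac{\|x\|_1}{8H}\qquad\text{for all }x\perp\mathcal F.\tag{6}$$

**Part (a).** The lower bound holds because $d^\pi$ is feasible. Let $d$ be any feasible point, and put $h=d-d^\pi$ and $x=(I-\gamma P^\top)h$. Then $x\perp\mathcal F$, so both $x$ and $h$ sum to zero. Let $\Delta=\|h\|_1/2$ be the mass of the positive part of $h$. Then $\|x\|_1\le4\Delta$.

Fix $V$ with $|V|\le m$. Let $V_-=\{z\in V:h(z)<0\}$ and $g=\mathbf 1-\mathbf 1_{V_-}$. We split the sum
$$\langle g,x\rangle=\sum_zh(z)\,(g-\gamma Pg)(z)$$
into three parts.

- On $V_-$, both factors are nonpositive, so these terms are nonnegative.
- Where $h\ge0$, the second factor is at least $1/H$.
- The remaining pairs lie outside $V$. There $h\ge-d^\pi$ and the second factor lies in $[0,1]$.

Combining these bounds with (6),
$$\frac\Delta H-d^\pi(Z\setminus V)\le\langle g,x\rangle=-\sum_{z\in V_-}x(z)\le\sqrt m\,\|x\|\le\frac\Delta{2H}.$$
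Hence $\Delta\le2H\,d^\pi(Z\setminus V)$. Part (a) follows from $\langle h,\bar r\rangle\le R_{\max}\Delta$.

**Part (b).** Almost surely, $\mu_w$ is supported on $U$ and $P_w$ does not leave $U$. The occupancy of the weighted model is therefore supported on $U$. Applied to that model with $V=U$, the bound on $\Delta$ shows that $\tau\nu_w$ equals this occupancy for every feasible $\tau$. So $\tau$ satisfies all the tabular constraints, and the converse is immediate.

The common value is that of the restricted program with tabular features, for which $K$ is a single point. Lemmas 8 and 9 give limiting coverage $1-\alpha$. ∎

### D.2 Proof of Theorem 7

**Lemma 11 (Rank bound).** *Let $0<\varepsilon\le1/4$ and $b=\lfloor N/m\rfloor\ge\varepsilon^{-2}$. Suppose that for every $m$-set $U$, the space $\mathcal F\subseteq\mathbb R^N$ contains a function $g_U$ with $g_U=1$ on $U$ and $|g_U|\le\varepsilon$ elsewhere. Then*
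$$p=\dim\mathcal F\ge\frac{m\log b}{36\,\varepsilon^2\log(1/\varepsilon)} .$$

*Proof.* Take $m$ disjoint blocks of size $b$. Let $U$ and $V$ range over the $b^m$ sets that contain one point of each block. Put $\ell=\lfloor\log b/(2\log(1/\varepsilon))\rfloor\ge1$, so that $b\varepsilon^{2\ell}\ge1$. Define the square matrix
$$\Gamma_{UV}=\prod_{z\in V}g_U(z)^\ell .$$
Each column is a homogeneous polynomial of degree $m\ell$ in the $p$ coefficients of $g_U$. Therefore
$$\operatorname{rank}\Gamma\le\binom{p+m\ell-1}{m\ell}\le\Big(e\big(1+\tfrac p{m\ell}\big)\Big)^{m\ell}.$$
The diagonal entries equal one. The squared norm of a row factors over the blocks, and is at most $(1+b\varepsilon^{2\ell})^m\le(2b\varepsilon^{2\ell})^m$. Therefore
$$\operatorname{rank}\Gamma\ge\frac{(\operatorname{tr}\Gamma)^2}{\|\Gamma\|_F^2}\ge(2\varepsilon^{2\ell})^{-m}\ge(2\varepsilon^2)^{-m\ell}.$$
Comparing the two bounds gives $p\ge m\ell\big(\frac1{2e\varepsilon^2}-1\big)\ge\frac{m\ell}{9\varepsilon^2}$. Finally, $\ell\ge\log b/(4\log(1/\varepsilon))$. ∎

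**Proof of Theorem 7.** Apply Lemma 11 with $\varepsilon=1/H$. For some $m$-set $U$, no function $g_U$ exists. Since $\mathbf 1\in\mathcal F$, the space $\mathcal F$ then misses the box of functions that vanish on $U$ and take values in $[\gamma,1]$ elsewhere.

By strict separation, some $x\perp\mathcal F$ has positive inner product with every point of this box. Let $x_+$ and $x_-$ be the total positive and negative masses of $x$ outside $U$. Separation says that $\gamma x_+>x_-$. With $\kappa=H(x_+-x_-)>0$, this reads $\gamma\kappa>x_-$. So there is a probability vector $\lambda$ on $Z\setminus U$ such that $x+\gamma\kappa\lambda>0$ throughout $Z\setminus U$.

Build an MDP in which the states of $U$ are absorbing and every other state jumps according to $\lambda$. Let $\mu$ be uniform on $U$ and $\nu$ uniform on $Z$. Rewards lie in $\{0,R_{\max}\}$, with mean $R_{\max}/3$ on $U$ and $2R_{\max}/3$ elsewhere.

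Define $h=Hx$ on $U$ and $h=x+\gamma\kappa\lambda$ outside $U$. Its mass outside $U$ is $\kappa$, so $(I-\gamma P^\top)h=x$. As $x\perp\mathbf 1$, its total mass is zero, and hence $\langle h,\bar r\rangle=\kappa R_{\max}/3$. Fix $\eta>0$ small enough that $d^\pi+\eta h>0$ everywhere.

For $w\in\mathcal B_n$, let $d_w$ be the occupancy of the weighted model. The vector
$$d_w+\eta(I-\gamma P_w^\top)^{-1}x$$
satisfies that model's embedded equality constraints. By (3), it converges to $d^\pi+\eta h$ uniformly in $w$, so it is eventually positive. Thus $\liminf_nl_n\ge\rho_\pi+\eta\kappa R_{\max}/3$ almost surely, and the coverage tends to zero. ∎

**Remark (Sparse recovery):** Suppose a linear sketch recovers every $x\in\mathbb R^N$ with $\ell_1$ error at most $1+\varepsilon$ times that of its best $m$-term approximation. Vectors in its kernel are decoded as zero, so they satisfy $\|x_U\|_1\le\varepsilon\|x_{U^c}\|_1$ for every $m$-set $U$. By separation, its row space meets the hypothesis of Lemma 11. In the range of that lemma, the sketch therefore needs $\Omega\big(m\log(N/m)/(\varepsilon^2\log(1/\varepsilon))\big)$ rows. The best earlier bound we know is $\Omega(m/\varepsilon^2+m\log(N/m)/\varepsilon)$, due to Nelson et al. (2014).
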